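\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\med}{med}
\newcommand{\lo}{\underline{S}}
\newcommand{\hi}{\overline{S}}
\newcommand{\BED}{\mathrm{BED}}
\allowdisplaybreaks

\begin{document}

\title{\bf Optimal chemoradiotherapy for multi-site metastatic disease: additive drugs with arbitrary site sensitivities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metastases at different body sites need not respond equally to a drug. In the chemoradiotherapy (CRT) model of Badri, Salari, Watanabe and Leder with static radio-sensitivity parameters, the drug schedule that minimizes the metastatic population was known only for an additive drug (one without radio-sensitization), and only when the sensitivities of all sites lie on one side of a threshold. We remove the second restriction. For an additive drug and equal metastatic growth rates, we find the optimal schedule in closed form: a specified part of the drug budget is given as early as possible and the rest as late as possible, whatever the radiation schedule. For an additive drug and arbitrary growth rates, the optimal schedule consists of runs at zero dose, at full dose and at a specified balancing dose, joined by transition days. The number of these pieces is bounded in terms of the number of sites alone. We also prove that, for an additive drug, the nonconvex problem of choosing radiation and drug doses together is equivalent to a convex program. Under radio-sensitization of any strength, immediate chemotherapy is optimal under a condition weaker than the known one. The known condition for delayed chemotherapy does not carry over: there are two-site instances that satisfy it in which the drug must be given on alternate days.
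\end{abstract}

\section{Introduction}

A solid tumor sheds cells that can found colonies in distant organs, and these colonies cause most cancer deaths \cite{gupta}. Radiation acts only on the primary tumor, the source of new colonies. A cytotoxic drug acts both on the source and on the colonies already present. A dose given early therefore prevents seeding, while a dose given late reaches more of the colonies that have been seeded. Which effect is larger can differ from one organ to another.

The mathematical study of radiation schedules rests on the \emph{linear-quadratic} (LQ) model and on the associated \emph{biologically equivalent dose} (BED) \cite{hall}. The problem of maximizing tumor BED under normal-tissue limits is well understood. Mizuta et al.\ \cite{mizuta} treated one organ, Saberian et al.\ \cite{saberian} reduced the case of several organs to a two-variable linear program, and Fern\'andez and Fern\'andez \cite{fernandez} included bounds on the daily dose. Bortfeld et al.\ \cite{bortfeld} studied tumor repopulation, and Salari et al.\ \cite{salari} added a drug that either kills cells independently of radiation (\emph{additivity}) or amplifies its effect (\emph{radio-sensitization}). Objectives that involve metastases were used by Beil and Wein \cite{beil} to compare orderings of treatment modalities, by Benzekry and Hahnfeldt \cite{benzekry} to compare drug schedules, and by Badri et al.\ \cite{brl} to design radiation schedules.

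The work closest to ours is that of Badri, Salari, Watanabe and Leder \cite{bswl}, who minimize the expected metastatic population at $n$ sites over chemoradiotherapy (CRT) regimens. Let $\theta$ and $\omega_i$ be the drug sensitivities of the primary tumor and of site $i$, and let $\xi$ be the exponent that relates seeding to tumor size. Their Theorem 1 concerns an additive drug. It states that the drug should be given as early as possible if $\theta\xi\ge\max_i\omega_i$, and as late as possible if $\theta\xi<\min_i\omega_i$. We know of no later extension of this theorem, which leaves three questions open.

First, it does not apply when the $\omega_i$ lie on both sides of $\theta\xi$, which is the case in which the sites compete. In computations with equal growth rates, \cite{bswl} observed a split between the first and last days of treatment. We prove that this split is always optimal for an additive drug and equal growth rates, and we give a formula for it (Corollary \ref{cor}). This follows from our main result, Theorem \ref{thm-drug}, which describes the optimal schedule of an additive drug for arbitrary sensitivities and growth rates. With unequal growth rates, sustained intermediate doses can be optimal.

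Second, the joint problem in radiation and drug doses is nonconvex, and in \cite{bswl} it is solved by dynamic programming on a grid. We show that for an additive drug it has an exact convex reformulation, for any number of organs and any $[\alpha/\beta]$ ratios. Its solution is unique unless every $\omega_i$ equals $\theta\xi$ (Theorem \ref{thm-convex}).

Third, the theorem excludes radio-sensitizers. We show that its first case holds for radio-sensitization of any strength, and under a weaker hypothesis (Theorem \ref{thm-front}). For equal growth rates, $\max_i\omega_i$ can be replaced by the mean of the $\omega_i$ weighted by the seeding probabilities. The second case has no such extension: with two sites, the optimal schedule of a radio-sensitizer can alternate between full dose and no dose throughout treatment (Theorem \ref{thm-alt}).

Section \ref{sec-model} recalls the model. Section \ref{sec-opt} states the optimization problem and our results, Section \ref{sec-num} applies them to the cervical cancer case of \cite{bswl}, and Section \ref{sec-conc} discusses what remains open. The proofs are collected in the appendices.

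\section{Mathematical model of treatment and metastatic growth}\label{sec-model}

We use the model of \cite{bswl} with static radio-sensitivity parameters. On day $t=1,\dots,N$, where $N\ge2$, the patient receives a radiation dose $d_t$ and a drug dose $c_t$. The outcome is evaluated at a time $T\ge N+1$.

\subsection{Modeling the primary tumor}
Define
\[
S_t=\sum_{j=1}^t c_j,\qquad Y_t=\sum_{j=1}^t\left(\alpha d_j+\beta d_j^2+\psi d_jc_j\right),
\]
with $S_t=Y_t=0$ for $t\le0$. Here $\alpha>0$ and $\beta\ge0$ are the LQ parameters, and $\psi\ge0$ measures radio-sensitization. An additive drug has $\psi=0$. Just before day $t+1$, the primary tumor has size
\[
X_0\exp\left(-Y_t-\theta S_t+\lambda(t+1-T_k)^+\right),
\]
where $X_0$ is the initial size, $\theta>0$, and $\lambda>0$ is the rate of repopulation after the kick-off time $T_k\in[0,N)$.

\subsection{Modeling the metastatic population}
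A tumor of size $X$ seeds colonies at a rate proportional to $X^\xi$, where $0<\xi\le1$. A colony forms at site $i$ with probability $p_i>0$, where $\sum_{i=1}^np_i=1$. Under a drug dose $c$ it grows at net rate $\mu_i-\omega_ic$, where $\mu_i,\omega_i>0$. Seeding during treatment is evaluated once per day. Up to a constant factor, the expected metastatic population at time $T$ is then
\begin{align}
F(\vec d,\vec c)=X_0^\xi\sum_{i=1}^np_i\Bigg[&\sum_{t=-1}^{N}e^{-\xi(Y_t+\theta S_t)+\xi\lambda(t+1-T_k)^++\mu_i(T-1-t)-\omega_i(S_N-S_t)}\nonumber\\
&+e^{-\xi(Y_N+\theta S_N)}\int_{N+1}^Te^{\xi\lambda(\tau-T_k)+\mu_i(T-\tau)}\,d\tau\Bigg].\label{eq-F}
\end{align}
This is the objective $f+g$ of \cite{bswl}, with the summation index shifted by one.

\subsection{Modeling tumor control and toxicity}
The tumor BED is $\sum_t(d_t+\kappa d_t^2)$, where $\kappa=\beta/\alpha$. It must reach a prescribed level $\varrho\,\BED_{\rm std}\ge0$. Organ $j=1,\dots,M$ has sparing factor $\gamma_j$, ratio $[\alpha/\beta]_j$ and tolerance $\BED_j$. After division by $\gamma_j$, its BED limit reads $\sum_t(d_t+\kappa_jd_t^2)\le b_j$, where $\kappa_j=\gamma_j/[\alpha/\beta]_j\ge0$ and $b_j=\BED_j/\gamma_j$.

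\section{Optimization model and structure of optimal regimens}\label{sec-opt}

We write $C$ for the drug budget, called $C_{\max}$ in \cite{bswl}. The problem is
\begin{align}
\text{minimize}\quad&F(\vec d,\vec c)\label{P-obj}\\
\text{s.t.}\quad&\sum_{t=1}^N(d_t+\kappa_jd_t^2)\le b_j\quad(j=1,\dots,M),\qquad 0\le d_t\le d_{\max},\label{P-oar}\\
&\sum_{t=1}^N(d_t+\kappa d_t^2)\ge\varrho\,\BED_{\rm std},\label{P-tum}\\
&\sum_{t=1}^Nc_t\le C,\qquad 0\le c_t\le c_{\max}.\label{P-drug}
\end{align}
Put $a_i=\omega_i-\theta\xi$. We call site $i$ \emph{sensitive} if $a_i>0$ and \emph{resistant} if $a_i<0$. Throughout, we assume that the problem is feasible, that $0<C<Nc_{\max}$, and that some $a_i$ is nonzero. (If $C\ge Nc_{\max}$, the full dose is given every day. If all $a_i$ vanish, the timing of an additive drug has no effect.) An optimal regimen exists by compactness.

Since $F$ is strictly decreasing in each $c_t$, a drug vector that is optimal for a given $\vec d$ has $S_N=C$; compare Lemma 1 of \cite{bswl}. When $S_N=C$, we have $-\xi\theta S_t-\omega_i(C-S_t)=-\xi\theta C-a_i(C-S_t)$, and \eqref{eq-F} becomes
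\begin{equation}\label{eq-sep}
F=F_0+\sum_{t=1}^Nw_te^{-\xi Y_t}\varphi(t,S_t),\qquad
\varphi(\tau,S)=\sum_{i=1}^np_ie^{\mu_i(T-1-\tau)-a_i(C-S)}.
\end{equation}
The constants $F_0$ and $w_t$ are positive and do not depend on the regimen. The integral in \eqref{eq-F} is absorbed into $w_N$. The cumulative doses satisfy
\[
\lo_t:=\left(C-(N-t)c_{\max}\right)^+\le S_t\le\min\{tc_{\max},C\}=:\hi_t .
\]
We call the schedule with $S_t=\hi_t$ for all $t$ \emph{front-loaded}, and the one with $S_t=\lo_t$ for all $t$ \emph{back-loaded}.

The function $\varphi(\tau,\cdot)$ is strictly convex. If there are both sensitive and resistant sites, it has a unique minimizer $\sigma(\tau)\in\mathbb R$ for every real $\tau$, determined by
\begin{equation}\label{eq-sigma}
\sum_{i=1}^np_i(\omega_i-\theta\xi)\,e^{\mu_i(T-1-\tau)-\omega_i(C-\sigma(\tau))}=0 .
\end{equation}
We call $\sigma$ the \emph{target}, and $v_t=\sigma(t)-\sigma(t-1)$ the \emph{balancing dose} of day $t$. If no site is sensitive we put $\sigma=+\infty$, and if no site is resistant we put $\sigma=-\infty$. In these two cases we put $v_t=0$. In every case, $\varphi(t,\cdot)$ is strictly decreasing to the left of $\sigma(t)$ and strictly increasing to the right of it. Neither $\sigma$ nor $v_t$ depends on the radiation schedule.

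\subsection{Optimal drug schedules without radio-sensitization}

Let $\med$ denote the median of three values, and put $\hat v_t=\med\{0,v_t,c_{\max}\}$. We call day $t$ \emph{low}, \emph{intermediate} or \emph{high} according to which of the sets
\begin{equation}\label{eq-ranges}
(-\infty,0],\qquad(0,c_{\max}),\qquad[c_{\max},\infty)
\end{equation}
contains $v_t$. A \emph{stage} is a maximal interval of days of the same kind. For a sensitive site $i$ and a resistant site $j$, let
\[
v_{ij}=\frac{\mu_i-\mu_j}{\omega_i-\omega_j}
\]
be the dose at which the two sites have the same net growth rate.

\begin{theorem}\label{thm-drug}
Let $\psi=0$. For every radiation vector $\vec d$, and in particular for an optimal one, $F(\vec d,\cdot)$ has a unique minimizer $\vec c$ subject to \eqref{P-drug}, and the following statements hold.
\begin{enumerate}
\item If $0\le v_t\le c_{\max}$ for $t=2,\dots,N-1$, then $\vec c$ is independent of $\vec d$ and is given by
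\begin{equation}\label{eq-clip}
S_t=\med\{\lo_t,\sigma(t),\hi_t\},\qquad t=1,\dots,N.
\end{equation}
The hypothesis holds whenever every $v_{ij}$ lies in $[0,c_{\max}]$.
\item With no condition on the $v_t$, the restriction of $\vec c$ to each stage has the form
\begin{equation}\label{eq-form}
(z,\dots,z,\ \ast,\ \hat v_l,\hat v_{l+1},\dots,\hat v_m,\ \ast,\ z',\dots,z'),\qquad z,z'\in\{0,c_{\max}\}.
\end{equation}
Here the middle run occupies days $l,\dots,m$, each $\ast$ is the dose of a single transition day, and any of the five parts may be absent. On a low stage $z=z'=c_{\max}$, and on a high stage $z=z'=0$.
\item There is only one stage if all $v_{ij}$ lie in the same one of the sets \eqref{eq-ranges}. There are at most three stages if exactly one site is sensitive or exactly one is resistant. In all cases there are at most $1+6\cdot2^{(n-2)(n-3)/2}$ stages, whatever the value of $N$.
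\end{enumerate}
\end{theorem}

Appendix \ref{app-drug} contains the proof. Theorem 1 of \cite{bswl} is the case $\sigma=\pm\infty$ of \eqref{eq-clip}. The computations in \cite{bswl} take all $\mu_i$ equal, and under that assumption we obtain a closed form for all sensitivities.

\begin{corollary}\label{cor}
Let $\psi=0$ and $\mu_1=\dots=\mu_n$. Then $\sigma$ is constant. With $s=\med\{0,\sigma,C\}$, the unique optimal drug vector for every $\vec d$ is
\begin{equation}\label{eq-two}
c_t=\min\left\{c_{\max},\left(s-(t-1)c_{\max}\right)^+\right\}+\min\left\{c_{\max},\left(C-s-(N-t)c_{\max}\right)^+\right\}.
\end{equation}
That is, the amount $s$ is given as early as possible and $C-s$ as late as possible. If $C\le(N-1)c_{\max}$, then this vector is
\[
\text{front-loaded}\iff\theta\xi\ge\sum_ip_i\omega_i,\qquad
\text{back-loaded}\iff\theta\xi\le\frac{\sum_ip_i\omega_ie^{-\omega_iC}}{\sum_ip_ie^{-\omega_iC}} .
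\]
\end{corollary}

The corollary is also proved in Appendix \ref{app-drug}. The next two remarks describe what changes for an additive drug when the growth rates differ.

\begin{remark}
Suppose that $n=2$, that site 1 is resistant and that site 2 is sensitive. Then
\begin{equation}\label{eq-n2}
\sigma(\tau)=C-\frac{1}{\omega_2-\omega_1}\left(\ln\frac{p_2(\omega_2-\theta\xi)}{p_1(\theta\xi-\omega_1)}+(\mu_2-\mu_1)(T-1-\tau)\right),
\end{equation}
so $v_t=v_{21}$ on every day. If $v_{21}\le0$, the drug is given in at most two blocks, at the ends of treatment. If $v_{21}\ge c_{\max}$, it is given in a single block. In between, the constant dose $v_{21}$ is given for as long as the target stays within $[\lo_t,\hi_t]$. A sustained submaximal dose can thus be optimal even though log cell-kill is linear in the dose.
\end{remark}

\begin{remark}
The independence of the drug schedule from the radiation schedule was observed numerically in \cite{bswl}. Corollary \ref{cor} proves it for equal growth rates, but it fails in general. Take $N=3$ and $C=c_{\max}=1$, and use \eqref{eq-n2} to arrange $1>\sigma(1)>\sigma(2)>0$. If $S_1<S_2$, then raising $S_1$ or lowering $S_2$ reduces $F$. Hence the optimum has $S_1=S_2=s$, where $s\in(\sigma(2),\sigma(1))$ solves
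\[
w_1\,\partial_S\varphi(1,s)+w_2e^{-\xi(\alpha d_2+\beta d_2^2)}\,\partial_S\varphi(2,s)=0 .
\]
This root increases strictly with $d_2$.
\end{remark}

For equal growth rates, two blocks suffice however many sites there are. For unequal growth rates, the bound in part 3 of Theorem \ref{thm-drug} must depend on $n$, as we show in Appendix \ref{app-univ}.

\begin{proposition}\label{prop-univ}
Every $\vec c\in[0,c_{\max}]^N$ with $\sum_tc_t=C$ is the unique optimal drug vector of some instance with $\psi=0$ and $n=2(N-1)$.
\end{proposition}

\subsection{An exact convex formulation without radio-sensitization}

We now optimize radiation and drug together. Let $x_t=d_t+\kappa d_t^2$ be the tumor BED of day $t$, and let $x_{\max}=d_{\max}+\kappa d_{\max}^2$. Let $q$ be the inverse of the increasing concave function $V\mapsto\sqrt V+\kappa V$. Then $q$ is increasing and convex, and $d_t^2=q(x_t)$. With $Q(\vec x)=\sum_tq(x_t)$, the limit for organ $j$ becomes
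\begin{equation}\label{eq-oarx}
\sum_{t=1}^Nx_t+(\kappa_j-\kappa)\,Q(\vec x)\le b_j .
\end{equation}
The fact that BED limits involve only two sums of the doses is also the basis of \cite{saberian}. Our objective depends on every partial sum, so the reduction to two variables made there is not available.

When $\kappa_j<\kappa$, the left side of \eqref{eq-oarx} is concave, so the change of variables alone does not give a convex problem. However, all such constraints can be replaced by one linear inequality. Let $\bar B$ be the largest tumor BED permitted by \eqref{P-oar}, that is, the optimal value of the classical fractionation problem. Consider the convex program
\begin{equation}\label{eq-convex}
\begin{aligned}
\text{minimize}\quad&\sum_{t=1}^Nw_te^{-\xi\alpha(x_1+\dots+x_t)}\varphi(t,c_1+\dots+c_t)\\
\text{s.t.}\quad&\text{\eqref{eq-oarx} for those $j$ with $\kappa_j>\kappa$},\qquad \varrho\,\BED_{\rm std}\le\sum_{t=1}^Nx_t\le\bar B,\\
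&\sum_{t=1}^Nc_t=C,\qquad0\le x_t\le x_{\max},\qquad0\le c_t\le c_{\max}.
\end{aligned}
\end{equation}
Its objective is convex because it is a positive combination of exponentials of affine functions.

\begin{theorem}\label{thm-convex}
Let $\psi=0$. Program \eqref{eq-convex} has a unique solution $(\vec x,\vec c)$. With $d_t=\sqrt{q(x_t)}$, the pair $(\vec d,\vec c)$ is the unique solution of \eqref{P-obj}--\eqref{P-drug}. If moreover $\kappa_j\le\kappa$ for all $j$, then $\vec d$ delivers $d_{\max}$ on consecutive days from day 1 until an organ limit or day $N$ is reached, with the last fraction reduced if necessary.
\end{theorem}

We prove this in Appendix \ref{app-convex}. The last statement extends Proposition 1 of \cite{bswl}, which is the case $\kappa=\kappa_1=\dots=\kappa_M=0$. Program \eqref{eq-convex} also determines the run lengths, end values and transition doses that \eqref{eq-form} leaves unspecified.

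\begin{remark}
The constant $\bar B$ can be found by bisection. For $0\le B\le Nx_{\max}$, let $\vec x^{\,B}$ be the vector with partial sums $\min\{tx_{\max},B\}$. It majorizes every vector in $[0,x_{\max}]^N$ with sum $B$. By the majorization inequality \cite{hlp} and Jensen's inequality, the range of $Q$ on these vectors is the interval $[Nq(B/N),Q(\vec x^{\,B})]$. Hence $B\le\bar B$ if and only if some $V$ in this interval satisfies $B+(\kappa_j-\kappa)V\le b_j$ for all $j$.
\end{remark}

\subsection{Optimal drug schedules with radio-sensitization}

When $\psi>0$, the drug is more effective on days with large radiation doses. This reinforces an existing preference for early chemotherapy, because radiation is also most useful early.

\begin{theorem}\label{thm-front}
Let $\psi\ge0$ be arbitrary. If $\sigma(t)\ge\hi_t$ for $t=1,\dots,N-1$, then every solution of \eqref{P-obj}--\eqref{P-drug} has the front-loaded drug vector. The hypothesis holds if $\theta\xi\ge\max_i\omega_i$. When the $\mu_i$ are equal, it holds as soon as $\theta\xi\ge\sum_ip_i\omega_i$.
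\end{theorem}

The proof, in Appendix \ref{app-front}, extends the sorting argument of \cite[Lemma 2]{bswl}. By Corollary \ref{cor}, if the $\mu_i$ are equal and $C\le(N-1)c_{\max}$, no threshold below $\sum_ip_i\omega_i$ is valid for all $\psi\ge0$.

A preference for late chemotherapy, in contrast, conflicts with radio-sensitization. The conflict can produce the largest number of separate drug courses that $N$ days allow.

\begin{theorem}\label{thm-alt}
For every odd $N\ge3$, there is an instance of \eqref{P-obj}--\eqref{P-drug} with
\[
\psi>0,\qquad\beta>0,\qquad M=1,\qquad n=2,\qquad\mu_1=\mu_2,\qquad\theta\xi<\min\{\omega_1,\omega_2\}
\]
in which every solution has $\vec c=(c_{\max},0,c_{\max},0,\dots,0,c_{\max})$.
\end{theorem}

The instance is constructed in Appendix \ref{app-alt}. It shows that the hypothesis $\psi=0$ cannot be removed from Theorem \ref{thm-drug}, from Corollary \ref{cor}, or from the second case of Theorem 1 of \cite{bswl}.

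\section{Numerical results}\label{sec-num}

We evaluate our formulas on the cervical cancer case of \cite{bswl} with $\psi=0$. It has $N=25$, $c_{\max}=1000$ mg/m$^2$, $C=8000$ mg/m$^2$, $\theta=7.15\times10^{-5}$ m$^2$/mg and equal growth rates. The lung has $p_i=0.403$ and $\omega_i=0.3\,\theta$, and the other three sites have $\omega_i=\theta$. Because the growth rates are equal, the weekend breaks and the concluding brachytherapy of that study alter only $F_0$ and the $w_t$, which do not enter our formulas.

Theorem 1 of \cite{bswl} does not cover $0.3\le\xi<1$. By Corollary \ref{cor}, the optimal schedule is back-loaded up to $\xi\approx0.6487$ and front-loaded from $\xi=0.7179$ on. Between these values, the amount given early is
\[
s=C-\frac1{0.7\,\theta}\ln\frac{0.597\,(1-\xi)}{0.403\,(\xi-0.3)} .
\]
The interval of split schedules is narrow, but it contains the value $\xi=2/3$ used by default in \cite{bswl}. Table \ref{tab} lists some of the schedules.

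\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\xi$&Early amount&Days&Late amount&Days\\ \hline
$\le0.648$&0&none&8000&18--25\\
$0.66$&1290&1--2&6710&19--25\\
$2/3$&2053&1--3&5947&20--25\\
$0.68$&3582&1--4&4418&21--25\\
$0.70$&5896&1--6&2104&23--25\\
$\ge0.718$&8000&1--8&0&none\\ \hline
\end{tabular}
\caption{Optimal drug schedules for the cervical case with $\psi=0$, rounded to the nearest mg/m$^2$}
\label{tab}
\end{table}

The three organs in this case have $\kappa_j\le0.3024$ Gy$^{-1}$, with equality for the bladder. Their tolerances are those of 25 fractions of 1.8 Gy. For a tumor with $\alpha/\beta=3$ Gy, Theorem \ref{thm-convex} therefore gives the radiation schedule as well: five fractions of 5 Gy followed by one of about 3.33 Gy, at which point the bladder limit is reached.

\section{Conclusion}\label{sec-conc}

For an additive drug, the optimal chemotherapy schedule in the model of \cite{bswl} is governed by a target for the cumulative dose that does not involve the radiation schedule. A constant target gives an early and a late block, and the two previously known schedules are its extreme cases. A moving target gives the form \eqref{eq-form} on a number of stages that is bounded independently of the length of treatment. The complete optimal regimen for an additive drug is the solution of one convex program.

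Several questions remain. By Proposition \ref{prop-univ}, the number of separate drug courses can grow linearly with $n$, which is far below our general upper bound. For radio-sensitizers, we have determined the drug schedule only under the hypothesis of Theorem \ref{thm-front}. The instances of Theorem \ref{thm-alt} are not calibrated to clinical data, so a simple structure may still hold in realistic parameter ranges. We have not treated the re-oxygenation model of \cite{bswl}. Finally, the model omits drug carry-over between days and metastases present before treatment, and our results are statements about the model rather than clinical recommendations.

\begin{thebibliography}{99}
\bibitem{brl} H.~Badri, J.~Ramakrishnan, and K.~Leder. Minimizing metastatic risk in radiotherapy fractionation schedules. \emph{Physics in Medicine and Biology}, 60(22):N405--N417, 2015.
\bibitem{bswl} H.~Badri, E.~Salari, Y.~Watanabe, and K.~Leder. Optimizing chemoradiotherapy to target metastatic disease and tumor growth. \emph{INFORMS Journal on Computing}, 30(2):259--277, 2018. Statement numbers and data refer to the preprint, arXiv:1603.00349.
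\bibitem{beil} D.~R. Beil and L.~M. Wein. Analysis and comparison of multimodal cancer treatments. \emph{IMA Journal of Mathematics Applied in Medicine and Biology}, 18:343--376, 2001.
\bibitem{benzekry} S.~Benzekry and P.~Hahnfeldt. Maximum tolerated dose versus metronomic scheduling in the treatment of metastatic cancers. arXiv:1306.4842, 2013.
\bibitem{bs} F.~Bihan and F.~Sottile. New fewnomial upper bounds from Gale dual polynomial systems. \emph{Moscow Mathematical Journal}, 7(3):387--407, 2007.
\bibitem{bortfeld} T.~Bortfeld, J.~Ramakrishnan, J.~N. Tsitsiklis, and J.~Unkelbach. Optimization of radiation therapy fractionation schedules in the presence of tumor repopulation. \emph{INFORMS Journal on Computing}, 27(4):788--803, 2015.
\bibitem{fernandez} L.~A. Fern\'andez and L.~Fern\'andez. Analytical solution to the radiotherapy fractionation problem including dose bound constraints. arXiv:2102.08237, 2021.
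\bibitem{gupta} G.~P. Gupta and J.~Massagu\'e. Cancer metastasis: building a framework. \emph{Cell}, 127:679--695, 2006.
\bibitem{hall} E.~J. Hall and A.~J. Giaccia. \emph{Radiobiology for the Radiologist}. Lippincott Williams \& Wilkins, 2006.
\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.
\bibitem{mizuta} M.~Mizuta, S.~Takao, H.~Date, N.~Kishimoto, K.~Sutherland, R.~Onimaru, and H.~Shirato. A mathematical study to select fractionation regimen based on physical dose distribution and the linear-quadratic model. \emph{International Journal of Radiation Oncology, Biology, Physics}, 84:829--833, 2012.
\bibitem{saberian} F.~Saberian, A.~Ghate, and M.~Kim. A two-variable linear program solves the standard linear-quadratic formulation of the fractionation problem in cancer radiotherapy. \emph{Operations Research Letters}, 43(3):254--258, 2015.
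\bibitem{salari} E.~Salari, J.~Unkelbach, and T.~Bortfeld. A mathematical programming approach to the fractionation problem in chemoradiotherapy. arXiv:1312.5657, 2013.
\bibitem{yw} L.~Yeganova and W.~J. Wilbur. Isotonic regression under Lipschitz constraint. \emph{Journal of Optimization Theory and Applications}, 141:429--443, 2009.
\end{thebibliography}

\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{thm-drug} and Corollary \ref{cor}}\label{app-drug}

We use the following theorem of Bihan and Sottile \cite{bs}, which allows real exponents: a system of $m$ real polynomials in $m$ variables with a total of $m+k+1$ distinct monomials has fewer than $\frac{e^2+3}{4}2^{k(k-1)/2}m^k$ nondegenerate solutions in the positive orthant. For $m=2$ and $n\ge4$ monomials, there are thus fewer than $3\cdot2^{(n-2)(n-3)/2}$ such solutions.

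\begin{proof}[Proof of Theorem \ref{thm-drug}]
Since $\psi=0$, the weights $\tilde w_t=w_te^{-\xi Y_t}>0$ do not depend on $\vec c$. By \eqref{eq-sep}, we must minimize
\[
\Psi=\sum_{t=1}^{N-1}\tilde w_t\varphi(t,S_t)\quad\text{subject to}\quad0\le S_t-S_{t-1}\le c_{\max},\quad S_0=0,\quad S_N=C.
\]
This is a Lipschitz isotonic regression problem \cite{yw} with a non-quadratic loss and fixed endpoints. The function $\Psi$ is strictly convex in $(S_1,\dots,S_{N-1})$, so the minimizer is unique.

\smallskip\noindent\emph{Part 1.}
The value \eqref{eq-clip} minimizes $\varphi(t,\cdot)$ over $[\lo_t,\hi_t]$, so it suffices to check that these values form a feasible schedule. Each of the sequences $\lo_t$, $\sigma(t)$ and $\hi_t$, for $1\le t\le N-1$, has increments in $[0,c_{\max}]$. This property is preserved by pointwise maxima and minima, and hence by the median. (If $\sigma=\pm\infty$, the median is $\hi_t$ or $\lo_t$.) The bounds $\lo_t\le S_t\le\hi_t$ give $S_N=C$, $0\le S_1\le c_{\max}$ and $0\le C-S_{N-1}\le c_{\max}$. This proves \eqref{eq-clip}.

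If $\sigma=\pm\infty$, there is a single low stage, and the front-loaded and back-loaded vectors have the form \eqref{eq-form}. All statements then hold, so we assume from now on that both kinds of site occur.

Let $\pi_i>0$ be the $i$th term of $\varphi$, and put $h=\partial_S\varphi=\sum_i\pi_ia_i$. Since $h_S=\sum_i\pi_ia_i^2>0$, the implicit function theorem shows that $\sigma$ is smooth and that
\[
\sigma'=-\frac{h_\tau}{h_S}=\frac{\sum_i\pi_ia_i\mu_i}{\sum_i\pi_ia_i^2}.
\]
On the graph of $\sigma$ we have $\sum_{a_i>0}\pi_ia_i=\sum_{a_j<0}\pi_j|a_j|$. Multiplying the numerator and the denominator by this common value gives
\[
\sigma'=\frac{\sum_{i,j}\pi_i\pi_ja_i|a_j|(\omega_i-\omega_j)\,v_{ij}}{\sum_{i,j}\pi_i\pi_ja_i|a_j|(\omega_i-\omega_j)},
\]
where $i$ runs over the sensitive sites and $j$ over the resistant sites. By the mean value theorem, $v_t=\sigma'(\zeta_t)$ for some $\zeta_t\in(t-1,t)$. Each $v_t$ is therefore a convex combination of the $v_{ij}$. This proves the last statement of part 1 and the first statement of part 3.

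\smallskip\noindent\emph{Part 2.}
Regard $\Psi$ as a function of $\vec c$. The constraints are linear, so by the Karush--Kuhn--Tucker conditions there is $\eta\in\mathbb R$ such that $r_t=\eta-\partial\Psi/\partial c_t$ satisfies
\begin{equation}\label{eq-kkt}
r_t>0\ \Longrightarrow\ c_t=c_{\max},\qquad r_t<0\ \Longrightarrow\ c_t=0 .
\end{equation}
Put $g_t=S_t-\sigma(t)$. Since $r_{t+1}-r_t=\tilde w_th(t,S_t)$, we have
\begin{equation}\label{eq-rec}
\operatorname{sign}(r_{t+1}-r_t)=\operatorname{sign}g_t\quad(1\le t<N),\qquad g_t-g_{t-1}=c_t-v_t\quad(1\le t\le N).
\end{equation}

Fix a stage $I$, and suppose that $c_t>\hat v_t$ for some $t\in I$. Then $c_t>0$, so $r_t\ge0$. Moreover, $I$ is not high, so the balancing doses on $I$ are less than $c_{\max}$. Finally, $c_t>v_t$, so $g_t>g_{t-1}$. There are two possibilities.
\begin{itemize}
\item Suppose that $g_t>0$. If $t+1\in I$, then \eqref{eq-kkt} and \eqref{eq-rec} give $r_{t+1}>0$, $c_{t+1}=c_{\max}$ and $g_{t+1}>g_t>0$. By induction, every day of $I$ after $t$ receives $c_{\max}$.
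\item Suppose that $g_t\le0$, so that $g_{t-1}<0$. If $t-1\in I$, then $r_{t-1}>r_t\ge0$, $c_{t-1}=c_{\max}$ and $g_{t-2}<g_{t-1}<0$. By induction, every day of $I$ before $t$ receives $c_{\max}$.
\end{itemize}
Suppose instead that $c_t<\hat v_t$. Then $r_t\le0$, the balancing doses on $I$ are positive, and $g_t<g_{t-1}$. The same two inductions apply with the inequalities reversed. If $g_t<0$, every day of $I$ after $t$ receives $0$. Otherwise $g_{t-1}>0$, and every day of $I$ before $t$ receives $0$.

Call $t\in I$ \emph{exceptional} if $c_t\ne\hat v_t$. Associate with such a day the value $c_{\max}$ if $c_t>\hat v_t$, and the value $0$ if $c_t<\hat v_t$. We have shown that this value is given on all earlier days of $I$ or on all later days of $I$. Let $t_1$ be the last exceptional day for which the first alternative holds. Let $t_2$ be the first exceptional day after $t_1$, or the first exceptional day of $I$ if $t_1$ does not exist. The second alternative holds for $t_2$, and $c_t=\hat v_t$ between $t_1$ and $t_2$. This is \eqref{eq-form}, with the corresponding parts omitted if $t_1$ or $t_2$ does not exist. On a low stage only $c_t>\hat v_t$ can occur, and on a high stage only $c_t<\hat v_t$ can occur. This gives the stated values of $z$ and $z'$.

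\smallskip\noindent\emph{Part 3.}
Suppose that $j$ is the only resistant site. Then $S\le\sigma(\tau)$ is equivalent to $\sum_{a_i>0}a_i\pi_i/\pi_j\le|a_j|$. Each ratio $\pi_i/\pi_j$ is the exponential of an affine function of $(\tau,S)$, so this inequality defines a convex set, and $\sigma$ is concave. In the same way, $\sigma$ is convex if only one site is sensitive. In both cases $v_t$ is monotone in $t$, and there are at most three stages.

For the general bound, merge sites that have the same pair $(\mu_i,\omega_i)$. If at most three sites remain, the previous paragraph applies. We may thus assume that there are $n\ge4$ distinct pairs. By Sard's theorem, $\sigma'$ has a regular value $v^->0$ that is smaller than every positive $v_t$. It also has a regular value $v^+<c_{\max}$ that is larger than every $v_t$ below $c_{\max}$. If days $t$ and $t+1$ belong to different stages, then some $v\in\{v^-,v^+\}$ lies strictly between $v_t$ and $v_{t+1}$. Hence $\sigma'=v$ at some point of $(\zeta_t,\zeta_{t+1})$. These intervals are disjoint, so it remains to count the solutions of $\sigma'=v$ for each of the two values.

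If $\sigma'(\tau)=v$, then $(\tau,\sigma(\tau))$ solves the system
\[
h=0,\qquad h_\tau+vh_S=0 .
\]
Along the graph of $\sigma$, the second function equals $h_S\cdot(v-\sigma')$. At our solution, its derivative in the direction $(1,\sigma')$ is $-h_S\sigma''$, which is nonzero because $v$ is a regular value. The gradient of $h$ is nonzero and orthogonal to that direction, so the solution is nondegenerate. In the positive variables $(e^\tau,e^S)$, both equations are linear combinations of the $n$ monomials with exponent vectors $(-\mu_i,a_i)$. By the theorem of Bihan and Sottile, each of the two values of $v$ accounts for fewer than $3\cdot2^{(n-2)(n-3)/2}$ changes of stage.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The factor that contains $\tau$ cancels from \eqref{eq-sigma}, so $\sigma$ is constant and \eqref{eq-clip} applies. Since $0\le\lo_t\le\hi_t\le C<Nc_{\max}$,
\[
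S_t=\med\{\lo_t,s,\hi_t\}=\min\{s,tc_{\max}\}+\left(C-s-(N-t)c_{\max}\right)^+ .
\]
Indeed, both of the last two expressions equal $tc_{\max}$ if $s>tc_{\max}$, and both equal $\max\{s,\lo_t\}$ otherwise. Taking differences gives \eqref{eq-two}.

We have $\lo_t<\hi_t$ for $1\le t<N$. The schedule is therefore front-loaded if and only if $\sigma\ge\hi_{N-1}$, and back-loaded if and only if $\sigma\le\lo_1$. If $C\le(N-1)c_{\max}$, then $\hi_{N-1}=C$ and $\lo_1=0$. The two conditions become $\partial_S\varphi(\tau,C)\le0$ and $\partial_S\varphi(\tau,0)\ge0$, which are the stated inequalities.
\end{proof}

\subsection{Proof of Proposition \ref{prop-univ}}\label{app-univ}
\begin{proof}
Let $S_t$ be the partial sums of $\vec c$. By \eqref{eq-sep}, it suffices to arrange that $\sigma(t)=S_t$ for $1\le t<N$. Fix $a\in(0,\theta\xi)$ and $R>0$. For each $k=1,\dots,N-1$, take two sites with growth rate $kR$ and sensitivities $\theta\xi\pm a$. Given any positive numbers $y_k$, we can choose the $p_i$ so that $\varphi(\tau,S)$ is a positive multiple of
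\[
\sum_{k=1}^{N-1}e^{R(k(N-\tau)-k^2/2)}\left(e^{aS}+y_ke^{-aS}\right).
\]
With $A_{tk}=e^{-R(k+t-N)^2/2}$, the conditions $\sigma(t)=S_t$ become the linear system
\[
\sum_{k=1}^{N-1}A_{tk}y_k=e^{2aS_t}\sum_{k=1}^{N-1}A_{tk},\qquad t=1,\dots,N-1 .
\]
As $R\to\infty$, the matrix $A$ tends to a permutation matrix. For large $R$ the system therefore has a unique solution, and $y_k\to e^{2aS_{N-k}}>0$. Any sufficiently large $R$ gives the required instance.
\end{proof}

\subsection{Proof of Theorem \ref{thm-convex}}\label{app-convex}
\begin{proof}
Every feasible regimen with $S_N=C$ gives a feasible point of \eqref{eq-convex} with objective value $F-F_0$. The two problems therefore have the same solutions, provided that every solution $(\vec x,\vec c)$ of \eqref{eq-convex} satisfies \eqref{eq-oarx} also for the organs with $\kappa_j\le\kappa$.

Let $B=\sum_tx_t\le\bar B$. Scaling down the doses of a schedule that attains $\bar B$ preserves \eqref{P-oar}. Hence there is $\vec y\in[0,x_{\max}]^N$ with
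\[
\sum_ty_t=B,\qquad B+(\kappa_j-\kappa)Q(\vec y)\le b_j\quad(j=1,\dots,M).
\]
We claim that $Q(\vec x)\ge Q(\vec y)$. Suppose that this fails. For each $t$, the sum of the $t$ largest entries of $\vec y$ is at most $\min\{tx_{\max},B\}$, so $\vec x^{\,B}$ majorizes $\vec y$. Since $q$ is convex, $Q(\vec x^{\,B})\ge Q(\vec y)>Q(\vec x)$, and thus $\vec x\ne\vec x^{\,B}$.

For small $\varepsilon>0$, the vector $\vec x'=(1-\varepsilon)\vec x+\varepsilon\vec x^{\,B}$ lies in $[0,x_{\max}]^N$, has sum $B$, and satisfies $Q(\vec x')<Q(\vec y)$. It therefore satisfies \eqref{eq-oarx} whenever $\kappa_j>\kappa$, so $(\vec x',\vec c)$ is feasible for \eqref{eq-convex}. Every partial sum of $\vec x'$ is at least that of $\vec x$, and at least one is larger. The objective is thus strictly smaller at $(\vec x',\vec c)$, a contradiction. The claim follows, and for $\kappa_j\le\kappa$ it gives
\[
B+(\kappa_j-\kappa)Q(\vec x)\le B+(\kappa_j-\kappa)Q(\vec y)\le b_j .
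\]

For uniqueness, let $(\vec x,\vec c)$ and $(\vec x',\vec c')$ be two solutions of \eqref{eq-convex}. The objective is constant on the segment between them. Since the exponential is strictly convex, every exponent in the objective takes the same value at both points:
\[
\xi\alpha\sum_{j=1}^t(x_j-x_j')=a_i(S_t-S_t')\qquad\text{for all $i$ and $t$}.
\]
If two of the $a_i$ differ, this gives $S_t=S_t'$. If all $a_i$ are equal, then $\sigma=\pm\infty$, and $S_t=S_t'$ by \eqref{eq-clip}. In both cases, the displayed equations then give $\vec x=\vec x'$.

Finally, suppose that $\kappa_j\le\kappa$ for all $j$. Then \eqref{eq-convex} contains no constraint of the form \eqref{eq-oarx}. The vector $\vec x^{\,\bar B}$ is feasible and maximizes every partial sum, so it is the optimal vector. We have shown that it satisfies all organ limits. By the definition of $\bar B$, no $\vec x^{\,B}$ with $B>\bar B$ does so. This is the schedule described in the theorem.
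\end{proof}

\subsection{Proof of Theorem \ref{thm-front}}\label{app-front}
\begin{proof}
Let $(\vec d,\vec c)$ be optimal, so that $S_N=C$. Let $\vec d'$ be the non-increasing rearrangement of $\vec d$, and let $\vec c'$ be front-loaded. Then $(\vec d',\vec c')$ is feasible. Fix $t$, and list the pairs $(d_j,c_j)$ with $j\le t$ as $(\tilde d_j,\tilde c_j)$, where $\tilde d_1\ge\dots\ge\tilde d_t$. For $j\le t$, we have $\tilde d_j\le d_j'$ and $\tilde S_j:=\tilde c_1+\dots+\tilde c_j\le\hi_j$. Summation by parts gives
\begin{align*}
\sum_{j=1}^td_jc_j\le\sum_{j=1}^td_j'\tilde c_j&=d_t'\tilde S_t+\sum_{j=1}^{t-1}(d_j'-d_{j+1}')\tilde S_j\\
&\le d_t'\hi_t+\sum_{j=1}^{t-1}(d_j'-d_{j+1}')\hi_j=\sum_{j=1}^td_j'c_j' .
\end{align*}
The inequalities $\tilde d_j\le d_j'$ also show that $\sum_{j\le t}(\alpha d_j+\beta d_j^2)$ does not decrease when $\vec d$ is replaced by $\vec d'$. Hence no $Y_t$ decreases when we pass to $(\vec d',\vec c')$.

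For $t<N$ we have $S_t\le\hi_t\le\sigma(t)$. Therefore $\varphi(t,\hi_t)\le\varphi(t,S_t)$, with strict inequality if $S_t\ne\hi_t$. By \eqref{eq-sep}, the optimality of $(\vec d,\vec c)$ forces $\vec c=\vec c'$.

If $\theta\xi\ge\max_i\omega_i$, then $\sigma=+\infty$. If the $\mu_i$ are equal and $\theta\xi\ge\sum_ip_i\omega_i$, then $\partial_S\varphi(t,C)\le0$, so $\sigma(t)\ge C\ge\hi_t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-alt}}\label{app-alt}
\begin{proof}
Write $N=2k-1$ with $k\ge2$. Let $\varepsilon>0$ be small, and put $\delta=\sqrt{3\varepsilon}$. All error terms below refer to $\varepsilon\to0$, with constants that depend only on $k$. Take
\begin{gather*}
X_0=\xi=\alpha=\theta=\psi=1,\quad\beta=\varepsilon^3,\quad\lambda=2,\quad T_k=0,\quad\mu_1=\mu_2=1,\\
\omega_1=4-\delta,\quad\omega_2=4+\delta,\quad p_i=\frac{e^{a_ik/2}}{e^{a_1k/2}+e^{a_2k/2}},\\
c_{\max}=1,\quad C=k,\quad d_{\max}=2,\quad\kappa_1=1,\quad b_1=8k-2,\quad\varrho=0 .
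\end{gather*}
Define $T>N+1$ by $\cosh(\delta k/2)\,(e^{T-N-1}-1)=1/\varepsilon$. We restrict attention to feasible regimens with $S_N=k$. They form a compact set that does not depend on $\varepsilon$.

\smallskip\noindent\emph{Step 1: the objective.}
Since $a_i=3\mp\delta$,
\[
\sum_ip_ie^{-a_i(k-S)}=e^{3S-3k}\,\frac{\cosh(\delta(S-k/2))}{\cosh(\delta k/2)} .
\]
Put $A=e^{T+1-4k}/\cosh(\delta k/2)$. For $t\ge1$, the terms of \eqref{eq-F} with index $t$ sum to $Ae^{t+3S_t-Y_t}\cosh(\delta(S_t-k/2))$. The integral term equals $e^{T-k-Y_N}(e^T-e^{N+1})=A\varepsilon^{-1}e^{5k-1-Y_N}$. Minimizing $F$ is therefore equivalent to minimizing
\begin{equation}\label{eq-H}
H=e^{5k-1-Y_N}+\varepsilon\sum_{t=1}^Ne^{t+3S_t-Y_t}\cosh(\delta(S_t-k/2)).
\end{equation}

\smallskip\noindent\emph{Step 2: every optimal drug dose is 0 or 1.}
Let $\Delta=5k-1-\sum_t(1+c_t)d_t$. Then $H-e^\Delta$ and its first derivatives are $O(\varepsilon)$. Expanding and using $\sum_tc_t=k$ gives
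\begin{equation}\label{eq-id}
3\Delta=\sum_{t=1}^N\Big[(1-c_t)(d_t-1)^2+c_t(2-d_t)(3-d_t)\Big]+\Big[8k-2-\sum_{t=1}^N(d_t+d_t^2)\Big].
\end{equation}
Every term on the right is nonnegative. Thus $\Delta\ge0$, with equality exactly when $(d_t,c_t)=(1,0)$ on a set $Z$ of $k-1$ days and $(d_t,c_t)=(2,1)$ on the other $k$ days. By compactness, every optimal regimen lies within $o(1)$ of one of these finitely many regimens. Fix an optimal regimen and the corresponding set $Z$. At this regimen,
\[
\frac{\partial H}{\partial c_t}=\begin{cases}-1+o(1),&t\in Z,\\-2+o(1),&t\notin Z,\end{cases}
\qquad
\frac1{1+2d_t}\frac{\partial H}{\partial d_t}=\begin{cases}-1/3+o(1),&t\in Z,\\-2/5+o(1),&t\notin Z.\end{cases}
\]
The second expression is the derivative of $H$ with respect to the organ load $d_t+d_t^2$. For small $\varepsilon$, we draw three conclusions.
\begin{itemize}
\item We have $c_t=0$ on $Z$ and $c_t=1$ outside $Z$. Otherwise, since $\sum_tc_t=k$, drug could be moved from a day in $Z$ to a day outside $Z$, which lowers $H$.
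\item We have $d_t=2$ outside $Z$. Otherwise organ load could be moved from a day in $Z$ to a day outside $Z$, which lowers $H$.
\item The organ constraint is tight. Otherwise a radiation dose in $Z$ could be raised.
\end{itemize}

\smallskip\noindent\emph{Step 3: the cost of a set $Z$.}
Consider a regimen with these three properties, and write $d_j=1+u_j$ for $j\in Z$. Tightness means that $\sum_{j\in Z}(3u_j+u_j^2)=0$, and \eqref{eq-id} gives $\Delta=|u|^2/3$, where $|u|$ is the Euclidean norm. Up to $O(\varepsilon^3)$, a day outside $Z$ contributes $1+3-4=0$ to $t+3S_t-Y_t$, and a day $j\in Z$ contributes $-u_j$. Hence \eqref{eq-H} becomes
\[
H=e^{|u|^2/3}+\varepsilon\sum_{t=1}^N\exp\Big(-\sum_{j\in Z,\,j\le t}u_j\Big)\Big(1+\frac{3\varepsilon}2(S_t-k/2)^2\Big)+O(\varepsilon^3).
\]
For an optimal regimen, comparison with $u=0$ gives $|u|^2=O(\varepsilon|u|+\varepsilon^3)$, so $u=O(\varepsilon)$. Whenever $u=O(\varepsilon)$, tightness gives $\sum_ju_j=O(\varepsilon^2)$. With $\bar\jmath$ denoting the mean of $Z$, it follows that $-\sum_j(N+1-j)u_j=\sum_j(j-\bar\jmath)u_j+O(\varepsilon^2)$, and so
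\[
H=1+\varepsilon N+\sum_{j\in Z}\Big(\frac{u_j^2}3+\varepsilon(j-\bar\jmath)u_j\Big)+\frac{3\varepsilon^2}2\sum_{t=1}^N(S_t-k/2)^2+O(\varepsilon^3).
\]
Completing the squares, we find that the optimal regimen satisfies
\begin{equation}\label{eq-E}
H\ge1+\varepsilon N+\frac{3\varepsilon^2}4E(Z)-O(\varepsilon^3),\qquad E(Z)=2\sum_{t=1}^N(S_t-k/2)^2-\sum_{j\in Z}(j-\bar\jmath)^2 .
\end{equation}
Conversely, for every set $Z$ of $k-1$ days, the value $1+\varepsilon N+\frac34\varepsilon^2E(Z)$ is attained up to $O(\varepsilon^3)$ by a feasible regimen. To see this, take $u_j=-\frac32\varepsilon(j-\bar\jmath)$. These numbers sum to zero, so adding a common term of size $O(\varepsilon^2)$ makes the organ constraint tight.

\smallskip\noindent\emph{Step 4: the best set $Z$.}
Write $Z=\{j_1<\dots<j_{k-1}\}$. Put $y_i=j_i-2i$ and $z_i=i-k/2$, and let $\bar y$ be the mean of the $y_i$. On the days outside $Z$, the sum $S_t$ takes each of the values $1,\dots,k$ once. On the days in $Z$,
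\[
S_{j_i}-k/2=j_i-i-k/2=y_i+z_i,\qquad j_i-\bar\jmath=y_i+2z_i-\bar y .
\]
Since $\sum_iz_i=0$, we have $\sum_i(j_i-\bar\jmath)^2=\sum_i(y_i+2z_i)^2-(k-1)\bar y^2$. The identity $2(y+z)^2-(y+2z)^2=y^2-2z^2$ now gives
\[
E(Z)=E_0+\sum_{i=1}^{k-1}y_i^2+(k-1)\bar y^2,
\]
where $E_0$ depends only on $k$. Thus $E(Z)=E_0$ for $Z=\{2,4,\dots,2k-2\}$, and $E(Z)\ge E_0+1$ for every other $Z$. By \eqref{eq-E} and its converse, for sufficiently small $\varepsilon$ every optimal regimen has $Z=\{2,4,\dots,2k-2\}$. Its drug vector is $(1,0,1,\dots,0,1)$.
\end{proof}

\end{document}
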